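# A Two-State System with Finite Incremental Gain and No Constant Quadratic Storage in Any Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental $\ell_2$-gain of a discrete-time nonlinear system can be bounded by a convex test that searches for a quadratic storage function with a constant matrix. To reduce its conservatism, one can let the matrix depend on the state, or keep it constant and pass to another realization. This paper shows that two states are enough to defeat each of these remedies. For every $\tau\ge2$, we construct a smooth single-input single-output system with two states, contraction factor $\sqrt{1-1/\tau}$ and incremental gain at most one, for which neither remedy certifies a gain below $\tau^{1/6}/60$. The original test certifies $\tau^{1/6}$. The bound for other realizations allows infinite order and sufficiently small output errors. Joining these systems gives one smooth two-state system with finite incremental gain for which neither remedy certifies any bound. Two states are also necessary: a one-state system with a quadratically bounded storage function has lossless certificates of both kinds, possibly semidefinite and nonsmooth. Applying both remedies at once is not covered by the lower bounds.

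## 1. Introduction

Incremental dissipativity compares any two trajectories of a system, so its guarantees remain valid when a reference or disturbance moves the operating point. Koelewijn and Tóth (2021) gave a convex test for this property for *Discrete-Time* (DT) nonlinear systems. It is a *Linear Matrix Inequality* (LMI) on the Jacobians, checked through a *Linear Parameter-Varying* (LPV) embedding, and it returns a storage function $(x-\tilde x)^\top P(x-\tilde x)$. They proposed a state-dependent matrix as a way to reduce conservatism, and Koelewijn et al. (2024) developed that extension. Another option is to keep $P$ constant and change coordinates or add states. Recurrent models with a built-in gain bound (Revay et al., 2024; Barbara et al., 2025) use this freedom, as their order is arbitrary.

It is understood that quadratic storage is a restriction (Sepulchre et al., 2022). However, the lower bounds known to us concern a fixed realization. For switched linear systems of order $n$, quadratic Lyapunov functions can overestimate the growth rate, by a factor of at most $\sqrt n$ (Ando and Shih, 1998). Already in the plane, no fixed polynomial degree or number of quadratic pieces suffices (Ahmadi and Jungers, 2016). Such results do not settle what added states can achieve, since quadratic storage becomes lossless for switched linear systems once its matrix may depend on enough past modes (Lee and Dullerud, 2006). For static maps, networks with a certified Lipschitz constant have recently been shown to be universal among maps with that constant (Goujon, 2026; Murari et al., 2026).

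The main contribution of this paper is a lower bound that holds for constant quadratic storage in all realizations of a system with only two states. The same system defeats state-dependent matrices on its own state space. The loss is unbounded over contracting systems, and infinite for one system that contracts on every bounded input range. Hence, for either remedy, no bound on the loss can depend on the order of the plant alone.

The construction borrows two ideas. Its Jacobians combine a rotation with a rank-one projection, as in the switched systems of Kozyakin (1990). The lower bound collects a loss at each of many length scales, as in the distortion bound of Newman and Rabinovich (2003) for planar graphs.

Section 2 defines the two kinds of certificate. Section 3 treats one state. Section 4 gives the two-state construction and the lower bounds. Section 5 presents the example without any certificate, together with a version for passivity. Section 6 concludes.

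### 1.1 Notation

The Euclidean norm is $|\cdot|$, the norm of a Hilbert space is $\|\cdot\|$, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. The difference of two signals is $\Delta w=w-\tilde w$. The word $(w(0),\dots,w(k-1))$ is denoted by $w|_k$, and $w|_0$ is the empty word. Expectation is denoted by $\mathbb E$. We fix a $\mathcal C_\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi'|\le2$.

## 2. Problem Statement

We study systems
$$x(k+1)=f(x(k),w(k)),\qquad z(k)=h(x(k),w(k)),\tag{1}$$
with states in $\mathcal X\subseteq\mathbb R^{n_{\rm x}}$ and inputs in $\mathcal W\subseteq\mathbb R^{n_{\rm w}}$. Both sets are open convex neighborhoods of the origin. The maps $f:\mathcal X\times\mathcal W\to\mathcal X$ and $h$ are Lipschitz, of class $\mathcal C_1$, and zero at $(0,0)$. The supply functions are
$$s(\Delta w,\Delta z)=\Delta w^\top Q\Delta w+2\Delta w^\top S\Delta z+\Delta z^\top R\Delta z,\qquad R\preceq0 .$$
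An incremental $\ell_2$-gain bound $\gamma$ corresponds to $s_\gamma=\gamma^2|\Delta w|^2-|\Delta z|^2$, and incremental passivity to $s=2\Delta w^\top\Delta z$.

**Definition 1 (Incremental dissipativity).** System (1) is incrementally dissipative for $s$ if some $V\ge0$ with $V(x,x)=0$ satisfies
$$V(x(k+1),\tilde x(k+1))-V(x(k),\tilde x(k))\le s(\Delta w(k),\Delta z(k))$$
along all pairs of solutions. The storage function $V$ is *quadratically bounded* if $V(x,\tilde x)\le C|x-\tilde x|^2$ for some $C$.

The differential form of (1) at $(x,w)$ is
$$\delta x_+=\tfrac{\partial f}{\partial x}\delta x+\tfrac{\partial f}{\partial w}\delta w,\qquad \delta z=\tfrac{\partial h}{\partial x}\delta x+\tfrac{\partial h}{\partial w}\delta w .$$

**Definition 2 (Metric certificate).** A metric certificate for $s$ is a matrix function $M(x)\succeq0$ on $\mathcal X$ such that, for all $x,w,\delta x,\delta w$,
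$$\delta x_+^\top M(f(x,w))\,\delta x_+-\delta x^\top M(x)\,\delta x\le s(\delta w,\delta z).\tag{2}$$

The test of Koelewijn and Tóth (2021) is (2) with $M\equiv P\succ0$. The test of Koelewijn et al. (2024) is (2) with a state-dependent $M$. We impose neither continuity nor uniform bounds on $M$.

**Definition 3 (Lifted certificate).** A lifted certificate for a causal map $w\mapsto z$ and a supply $s$ is a map $\Phi$ from finite input words into a Hilbert space such that, for all $w,\tilde w$ and $k$,
$$\|\Phi(w|_{k+1})-\Phi(\tilde w|_{k+1})\|^2-\|\Phi(w|_k)-\Phi(\tilde w|_k)\|^2\le s(\Delta w(k),\Delta z(k)).\tag{3}$$
For system (1), the causal map is the response from $x(0)=0$.

**Remark 4.** Suppose some realization of the map, with a state $\xi$ of any dimension, has a storage function $\Delta\xi^\top P\Delta\xi$ with $P\succeq0$. Then $\Phi(w|_k)=P^{1/2}\xi(k)$ satisfies (3). Definition 3 therefore covers constant quadratic storage after nonlinear coordinate changes, addition of delays or filters, and lifting to infinite dimension. It also covers time-varying realizations.

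The problem is to determine how much larger than the true incremental gain $\gamma$ must be for one of these certificates to exist.

## 3. Systems with One State

We first show that nothing is lost for a scalar state. The proof applies the available storage of Willems (1972) to the differential form.

**Theorem 5 (Losslessness for one state).** Let $n_{\rm x}=1$, and let (1) be incrementally dissipative for $s$ with a quadratically bounded storage function. Then (1) has a metric certificate for $s$. It also has a storage function $(\varphi(x)-\varphi(\tilde x))^2$ for $s$, with $\varphi$ nondecreasing and Lipschitz, and hence a lifted certificate.

**Proof.** Summing the dissipation inequality gives $-\sum_{k<T}s(\Delta w,\Delta z)\le C\,\Delta x(0)^2$. Apply this to a perturbation of size $t$ of the initial state and input, divide by $t^2$, and let $t\to0$. This gives
$$-\sum_{k<T}s(\delta w(k),\delta z(k))\le C\,\delta x(0)^2 .$$
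Fix $x(0)=x$ and $\delta x(0)=y$, and take the supremum of the left side over $T\ge0$, $w$ and $\delta w$. By homogeneity it equals $M(x)y^2$, with $0\le M\le C$. Prepending one step to a solution proves (2).

The function $M$ is a supremum of continuous functions, so it is Borel measurable. Put $\varphi(x)=\int_0^x\sqrt M$. For $\eta>0$, the function $\varphi_\eta(x)=\varphi(x)+\eta x$ is bi-Lipschitz. Join $(\tilde x,\tilde w)$ to $(x,w)$ by the path $(\bar x(\lambda),\bar w(\lambda))$, $\lambda\in[0,1]$, along which $\varphi_\eta(\bar x)$ and $\bar w$ are affine. Then $M(\bar x)(\bar x')^2\le(\varphi_\eta(x)-\varphi_\eta(\tilde x))^2$ almost everywhere.

The paths $\bar y=f(\bar x,\bar w)$ and $\bar z=h(\bar x,\bar w)$ are Lipschitz. The substitution rule, the Cauchy–Schwarz inequality and (2) give
$$\big(\varphi(\bar y(1))-\varphi(\bar y(0))\big)^2\le\int_0^1M(\bar y)(\bar y')^2d\lambda\le(\varphi_\eta(x)-\varphi_\eta(\tilde x))^2+\int_0^1s(\Delta w,\bar z')\,d\lambda .$$
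As $R\preceq0$, the last integral is at most $s(\Delta w,\Delta z)$. Let $\eta\to0$. ∎

## 4. Systems with Two States

### 4.1 Construction

For $\tau\ge2$, set
$$\rho=\sqrt{1-1/\tau},\qquad\beta=\tau^{-1/2},\qquad\sigma=\tfrac14\tau^{-1/3},\qquad\theta=\pi(\sqrt2-1).$$
Let $U$ be the counterclockwise rotation by $\theta$, and let $A=\rho U$. Note that $\pi/3<\theta<\pi/2$.

Let $\varepsilon_j=2^{-5^j}$, so that $\varepsilon_{j+1}=\varepsilon_j^5$, and choose $j_0\ge1$ with $\varepsilon_{j_0}\le1/\tau$. For $j\ge j_0$, put
$$\Lambda_j=\varepsilon_j^2\mathbb Z\cap[10j-3,\,10j+3].$$
The system $\Sigma_\tau$, with $\mathcal X=\mathbb R^2$ and $\mathcal W=\mathbb R$, is
$$x(k+1)=A\begin{bmatrix}x_1(k)\\p(x_2(k))\end{bmatrix}+\beta e_2w(k),\qquad z(k)=h(x(k)),\tag{4}$$
where $p(0)=0$ and
$$p'(t)=1-\sum_{j\ge j_0}\sum_{\ell\in\Lambda_j}\chi\Big(\frac{t-\ell}{2\varepsilon_j^3}\Big),\qquad
h(x)=\sigma\sum_{j\ge j_0}\sum_{\ell\in\Lambda_j}\chi\Big(\frac{x_2-\ell}{\varepsilon_j^3}\Big)\frac{\varepsilon_j^4}{\pi}\sin\frac{\pi x_1}{\varepsilon_j^4}.$$

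In each sum the terms have disjoint supports, because $\varepsilon_j\le1/32$. Both functions are of class $\mathcal C_\infty$. Thus $\Sigma_\tau$ is a damped oscillator modified on thin horizontal strips. Near the center of a strip, $p$ is flat and the output is a small ripple in $x_1$. We call $[10j-4,10j+4]$ *band $j$*. The integral of $1-p'$ over this band is at most $(6\varepsilon_j^{-2}+1)\,8\varepsilon_j^3$, so
$$|p(t)-p(\tilde t)-(t-\tilde t)|\le49\varepsilon_j\qquad\text{for }t,\tilde t\text{ in band }j.\tag{5}$$
On the half-plane $x_2<6$, the system is linear and its output is zero.

The differential form is the LPV system
$$\delta x_+=A\operatorname{diag}(1,a)\,\delta x+\beta e_2\delta w,\qquad\delta z=\sigma(b\,\delta x_1+c\,\delta x_2),\tag{6}$$
whose scheduling variables satisfy
$$0\le a\le1,\qquad|b|\le1,\qquad ab=0,\qquad|c|\le1/\tau.\tag{7}$$

### 4.2 Incremental gain

Whenever the output reads $\delta x_1$, the dynamics erase $\delta x_2$. The remaining variation then needs many rotations to come close to the first axis again, and it decays in the meantime. This keeps the true gain small.

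**Theorem 6 (Gain of $\Sigma_\tau$).** The state map of $\Sigma_\tau$ is a Euclidean contraction in $x$ with factor $\rho$, and $\Sigma_\tau$ is incrementally dissipative for $s_1$ with a quadratically bounded storage function. Moreover, (2) holds for $s_\gamma$ with $\gamma=\tau^{1/6}$ and $M\equiv\frac14\tau^{1/3}I$.

**Proof.** Contraction follows from $0\le p'\le1$. Let $\hat A=\sqrt\rho\,U$, and define
$$N(y)=\max_{k\ge0}|e_1^\top\hat A^ky|,\qquad V_\tau(y)=\tfrac14\big(N(y)^2+|y|^2\big).$$
Then $|y_1|\le N(y)\le|y|$ and $N(\hat Ay)\le N(y)$.

For $k\ge1$, let $l$ be the integer nearest to $k\sqrt2$. Then
$$|k\sqrt2-l|=\frac{|2k^2-l^2|}{k\sqrt2+l}\ge\frac1{4k},$$
and hence $|\sin k\theta|\ge1/(2k)$. By the inequality of arithmetic and geometric means,
$$N(\hat Ae_1)^2=\max_{k\ge1}\rho^k\cos^2k\theta\le\max_{k\ge1}\exp\Big(-\frac k{2\tau}-\frac1{4k^2}\Big)\le\exp\big(-\tfrac34\tau^{-2/3}\big)\le1-8\sigma^2.$$

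Put $y=\hat A\operatorname{diag}(1,a)\delta x$. If $a=0$, then $y=\delta x_1\hat Ae_1$, so $N(y)^2\le N(\delta x)^2-8\sigma^2\delta x_1^2$. For every $a\in[0,1]$, convexity gives $N(y)\le N(\delta x)$. Since $ab=0$, in all cases
$$N(y)^2\le N(\delta x)^2-8\sigma^2b^2\delta x_1^2,\qquad|y|^2\le\big(1-\tfrac1{2\tau}\big)|\delta x|^2.\tag{8}$$
We have $\delta x_+=\sqrt\rho\,y+\beta e_2\delta w$ and $\beta^2/(1-\rho)=1+\rho\le2$. The Cauchy–Schwarz inequality therefore gives
$$N(\delta x_+)^2\le N(y)^2+2\delta w^2,\qquad|\delta x_+|^2\le|y|^2+2\delta w^2.\tag{9}$$
Finally, (7) implies $\delta z^2\le2\sigma^2b^2\delta x_1^2+|\delta x|^2/(16\tau)$. Combining these estimates,
$$V_\tau(\delta x_+)+\delta z^2\le V_\tau(\delta x)+\delta w^2-\frac{|\delta x|^2}{16\tau}.\tag{10}$$
Integrate (10) along the segment from $(\tilde x,\tilde w)$ to $(x,w)$. On this segment $\delta x=\Delta x$ and $\delta w=\Delta w$ are constant. Jensen's inequality on the left side shows that $V_\tau(x-\tilde x)$ is a storage function for $s_1$.

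For the last claim, (8) and (9) give $|\delta x_+|^2-|\delta x|^2\le2\delta w^2-|\delta x|^2/(2\tau)$. Multiply this by $\tau^{1/3}/4$ and use $\delta z^2\le2\sigma^2|\delta x|^2=\tau^{-2/3}|\delta x|^2/8$. ∎

**Remark 7.** The left side of (10) is convex in $(a,b,c)$, so (10) holds on the convex hull of (7), a polytope with six vertices. This LPV embedding has gain at most one under arbitrary scheduling. The losses below are therefore caused by the storage function alone.

Both lower bounds use the following fact.

**Lemma 8 (Loading the state).** There is a linear map from $u\in\mathbb R^2$ to input words of a fixed length, with squared norm at most $6|u|^2$, that steers $x(k+1)=Ax(k)+\beta e_2w(k)$ from $0$ to $u$. For $|u|\le2$, the same word steers $\Sigma_\tau$ from $0$ to $u$.

**Proof.** The orthogonal projections onto $U^ke_2$ and $U^{k+1}e_2$ have a sum of at least $(1-\cos\theta)I\succ\frac12I$. Also,
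$$\sum_{i\ge0}\rho^{4i+2}=\frac{\tau\rho^2}{1+\rho^2}\ge\frac\tau3.\tag{11}$$
Grouping terms in pairs shows that the controllability Gramian exceeds $I/6$ on some finite horizon. Take the minimum-energy input on that horizon. Since $\beta^2\sum_k\rho^{2k}=1$, all intermediate states have norm at most $\sqrt6|u|$. For $|u|\le2$, they lie in the half-plane $x_2<6$. ∎

### 4.3 State-dependent storage

**Theorem 9 (Lower bound for metric certificates).** If $\Sigma_\tau$ has a metric certificate for $s_\gamma$, then $\gamma\ge\tau^{1/6}/34$.

**Proof.** Let $M_0=M(0)$. Along the zero solution, (2) and Lemma 8 give
$$A^\top M_0A\preceq M_0\preceq6\gamma^2I.$$

We construct a loop of length three from $x(0)=0$. Choose $w(0)$ so that $x(1)=10j_0e_2$. At this state $(a,b,c)=(0,1,0)$. Next, $x_1(2)=-\rho\sin\theta\,p(10j_0)<0$. Choose $w(1)$ so that $x_2(2)=x_1(2)\cot\theta<0$. Then $x(2)$ lies in the linear half-plane and $e_1^\top Ax(2)=0$, so a suitable $w(2)$ gives $x(3)=0$.

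Let $v=U^{-1}e_1$ and $v'=U^{-1}e_2$. Along the loop, the variation with $\delta x(0)=v$ and $\delta w=0$ has $\delta z(1)=\sigma\rho$ and $\delta x(3)=A^3v$. Hence
$$(A^3v)^\top M_0A^3v\le v^\top M_0v-\sigma^2\rho^2.$$
The zero solution gives $(A^3v')^\top M_0A^3v'\le v'^\top M_0v'$. Adding the two inequalities yields $(1-\rho^6)\operatorname{tr}M_0\ge\sigma^2\rho^2$. Since $1-\rho^6\le3/\tau$ and $\rho^2\ge1/2$,
$$12\gamma^2\ge\operatorname{tr}M_0\ge\sigma^2\tau/6=\tau^{1/3}/96 .\qquad∎$$

### 4.4 Arbitrary realizations

The preceding proof relies on two histories ending in the same state, which a larger realization can prevent. Our main theorem uses a different obstruction. The output forces distances in the lifted space to shrink along the strips. The realization cannot prepare for this, because a later input decides which trajectories meet the strips. The loss then persists at larger scales, where the argument is repeated.

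**Theorem 10 (Lower bound for lifted certificates).** For every $\tau\ge2$, there are $T\in\mathbb N$ and $L,\eta>0$ with the following property. Let $w\mapsto\hat z$ be a causal map such that
$$|\hat z(k)-z(k)|\le\eta\qquad\text{for all }k\le T\text{ and all inputs bounded by }L,$$
where $z$ is the response of $\Sigma_\tau$ from rest. If this map has a lifted certificate for $s_\gamma$, then $\gamma\ge\tau^{1/6}/60$. In particular, this holds for $\Sigma_\tau$ itself.

**Proof.** We may assume $\gamma\le\tau^{1/6}$. We use $K$ rounds and an integer $J\ge j_0+K$. At the end, $K$ and then $J$ are chosen large, depending only on $\tau$. Put $\eta=\varepsilon_J^5$. Constants in $O(\cdot)$ depend only on $\tau$ and $K$.

*Step 1: the experiments.* Load a state $u$ with $|u|\le2$ by Lemma 8, and count time from the end of loading. Let $\bar x$ be the trajectory for $u=0$. Draw independent offsets $q_i$, uniform on $[0,\varepsilon_{J-i}^2)$, for $0\le i<K$. In round $i$, choose $w(2i)$ and $w(2i+1)$ so that
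$$\bar x_2(2i+1)=10(J-i)+q_i,\qquad\bar x_2(2i+2)=0 .$$
Apply these same inputs for every $u$. They depend continuously on $q_0,\dots,q_i$. All experiments, including loading, have a common finite length $T$ and a common input bound $L$.

Let $\Phi_i(u)$ be the value of $\Phi$ on the whole input word before time $2i$. It depends on $q_0,\dots,q_{i-1}$, but not on $q_i$. Summing (3) shows that $\Phi$ is $\gamma$-Lipschitz on words of equal length. Thus $\Phi_i$ is continuous in the offsets and $\sqrt6\gamma$-Lipschitz in $u$. For two experiments with the same offsets, (3) gives
$$\|\Phi_{i+1}(u)-\Phi_{i+1}(\tilde u)\|^2\le\|\Phi_i(u)-\Phi_i(\tilde u)\|^2-|\Delta\hat z(2i+1)|^2.\tag{12}$$

*Step 2: the state is nearly affine in $u$.* By contraction, $|x(k)-\bar x(k)|\le2$. So $x(2i)$ lies in the linear half-plane, and $x_2(2i+1)$ lies in band $J-i$. For round $i$, write
$$\varepsilon=\varepsilon_{J-i},\quad\lambda=\rho^{2i+1},\quad r_i=\varepsilon^4/\lambda,\quad v_i=U^{-2i-1}e_1,\quad v_i'=U^{-2i-1}e_2 .$$
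By (5), the earlier rounds cause a total deviation from the linear dynamics of at most $49\sum_{j>J-i}\varepsilon_j\le98\varepsilon^5$. Hence
$$\Big|x(2i+1)-\bar x(2i+1)-\lambda\begin{bmatrix}v_i^\top u\\v_i'^\top u\end{bmatrix}\Big|\le98\varepsilon^5\le\varepsilon^3.\tag{13}$$

From now on, let $u$ be uniform on the unit disk and independent of the offsets. For $0\le i\le K$, define
$$D_i(y)=\frac{\mathbb E\|\Phi_i(u+y)-\Phi_i(u)\|^2}{|y|^2},\qquad E_i=D_i(r_iv_i)+D_i(r_iv_i').$$
Then $0\le E_i\le12\gamma^2$. For large $J$, all points used below lie in the disk of radius two. We also use that, for a bounded measurable function $g$ and a fixed vector $y$,
$$|\mathbb E\,g(u+y)-\mathbb E\,g(u)|\le2|y|\sup|g|.\tag{14}$$
This holds because the unit disk and its translate have a symmetric difference of area at most $4|y|$.

*Step 3: the loss in one round.* Drop the index $i$ from $r_i,v_i,v_i'$, and let $n=\varepsilon^{-3}$, an integer. Let $t\in[0,\varepsilon^2/\lambda)$ be the unique number with
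$$q_i+\lambda(v'^\top u+t)\in\varepsilon^2\mathbb Z .$$
For fixed $u,q_0,\dots,q_{i-1}$, the variable $t$ is uniform on its interval. It is therefore independent of $(u,q_0,\dots,q_{i-1})$.

Consider the points $u_m=u+tv'+mrv$, $0\le m\le n$. By (13), the corresponding values of $x_2(2i+1)$ are all within $\varepsilon^3$ of one point of $\Lambda_{J-i}$. The cutoff in $h$ equals one there. The experiment with $u_m$ thus has output
$$\hat z(2i+1)=(-1)^m\frac{\sigma\varepsilon^4}\pi\sin\psi+O(\varepsilon^5),\qquad\psi=\frac{\pi\big(\bar x_1(2i+1)+\lambda v^\top u\big)}{\varepsilon^4}.$$
Apply (12) to consecutive points, and use the triangle and Cauchy–Schwarz inequalities:
$$\frac{\|\Phi_{i+1}(u_n)-\Phi_{i+1}(u_0)\|^2}{(nr)^2}\le\frac1n\sum_{m<n}\frac{\|\Phi_i(u_{m+1})-\Phi_i(u_m)\|^2}{r^2}-\frac{4\sigma^2\lambda^2}{\pi^2}\sin^2\psi+O(\varepsilon).\tag{15}$$

We take the expectation of each part of (15).

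- On the left, $t/(nr)\le\varepsilon$. By the Lipschitz bound, replacing $u_0,u_n$ with $u,u+nrv$ changes the quotient by $O(\varepsilon)$. Its expectation is $D_{i+1}(nrv)+O(\varepsilon)$.
- In the sum, condition on $t,q_0,\dots,q_{i-1}$. Then $\Phi_i$ is fixed, $u$ is still uniform, and $u_m-u$ is a fixed vector of length $O(\varepsilon)$. By (14), each term has expectation $D_i(rv)+O(\varepsilon)$.
- For fixed offsets, translating $u$ by $rv/2$ turns $\sin^2\psi$ into $\cos^2\psi$. By (14), $\mathbb E\sin^2\psi=\frac12+O(\varepsilon)$.

Consequently,
$$D_{i+1}(nrv)\le D_i(rv)-\frac{2\sigma^2\lambda^2}{\pi^2}+O(\varepsilon).\tag{16}$$
Applying (12) to the points $u+mrv'$ and discarding the output term gives, again by (14),
$$D_{i+1}(nrv')\le D_i(rv')+O(\varepsilon).\tag{17}$$

*Step 4: passing to the next round.* Let $\hat\varepsilon=\varepsilon_{J-i-1}$, so that $\varepsilon=\hat\varepsilon^5$. Then $nr/r_{i+1}=\rho^2\hat\varepsilon$ and $r_{i+1}=O(\hat\varepsilon^4)$. Apply Lemma A.1 of Appendix A to $\Phi_{i+1}$ for fixed offsets, and average over the offsets. This gives
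$$E_{i+1}\le D_{i+1}(nrv)+D_{i+1}(nrv')+O(\hat\varepsilon).$$
With (16) and (17), we obtain
$$E_{i+1}\le E_i-\frac{2\sigma^2}{\pi^2}\rho^{4i+2}+O(\varepsilon_{J-K}).$$
Summing over the rounds,
$$12\gamma^2\ge\frac{2\sigma^2}{\pi^2}\sum_{i<K}\rho^{4i+2}-O(\varepsilon_{J-K}).$$
By (11), the first term on the right tends to a limit of at least $\tau^{1/3}/(24\pi^2)$ as $K\to\infty$. Since $24\pi^2<300$, we can choose $K$ and then $J$ so that the right side is at least $\tau^{1/3}/300$. Thus $\gamma^2\ge\tau^{1/3}/3600$. ∎

By Theorems 6, 9 and 10, the best gain that either kind of certificate gives for $\Sigma_\tau$ lies between $\tau^{1/6}/60$ and $\tau^{1/6}$, while the true gain is at most one. Theorem 10 also limits approximation. Recurrent models certified by constant quadratic storage with $\gamma<\tau^{1/6}/60$ cannot approximate $\Sigma_\tau$ arbitrarily well on bounded inputs, whatever their size.

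## 5. Example Without a Certificate

We now place all the systems $\Sigma_m$, $m=2,3,\dots$, in one plane and let the input select among them.

**Theorem 11 (Infinite loss with two states).** There is a system (1) with $\mathcal X=\mathbb R^2$, $\mathcal W=\mathbb R$, scalar output and globally Lipschitz $f,h\in\mathcal C_\infty$, such that:

1. it is incrementally dissipative for $s_{\sqrt2}$, with a storage function $V(x,\tilde x)\le\frac12|x-\tilde x|^2$;
2. $f(\cdot,w)$ is a Euclidean contraction, uniformly for $w$ in any bounded set;
3. for no finite $\gamma$ does it have a metric certificate or a lifted certificate for $s_\gamma$.

**Proof.** Let $f_m,h_m$ define $\Sigma_m$, and let $T,L$ be given by Theorem 10. Choose a closed ball in $\mathbb R^3$ that contains all pairs $(x(k),w(k))$, $k\le T$, of solutions from rest with inputs bounded by $L$. Let it also contain the loop from the proof of Theorem 9.

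Multiply $f_m$ and $h_m$ by
$$\omega(y)=\chi\big(\mu\log(1+|y|^2)\big),\qquad y=(x,w),$$
and call the compactly supported products $\hat f_m,\hat h_m$. For small $\mu>0$, we have $\omega=1$ near the chosen ball. Moreover, $|y||\nabla\omega(y)|\le4\mu$ and $|f_m(y)|,|h_m(y)|\le|y|$. So the new Jacobians equal $\omega$ times the old ones, up to $O(\mu)$. By the margin in (10), for small $\mu$ the new differential form satisfies
$$V_m(\delta x_+)+\delta z^2\le V_m(\delta x)+2\delta w^2,\tag{18}$$
and $\hat f_m$ is still a uniform contraction in $x$.

Choose $d_m$ such that $|\hat f_m|<d_m$ and both supports lie in the open ball of radius $d_m$. Choose positive numbers $c_m$ increasing so quickly that the intervals $I_m=[c_m-d_m,c_m+d_m]$ are disjoint and avoid $0$, and that there is a smooth $g$ with $g(0)=0$, $|g'|\le2$ and $g=c_m$ on $I_m$. Define
$$f(x,w)=g(w)e_1+\sum_m\hat f_m(x-c_me_1,\,w-c_m),\qquad h(x,w)=\sum_m\hat h_m(x-c_me_1,\,w-c_m).$$
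These maps are smooth, Lipschitz and zero at the origin. A bounded input set meets finitely many $I_m$, which proves claim 2.

Let $B_m$ be the open disk with center $c_me_1$ and radius $d_m$. These disks are disjoint. Put $\tilde V(x,\delta x)=V_m(\delta x)$ for $x\in B_m$, and $\tilde V=0$ elsewhere. Then $\tilde V\le\frac12|\delta x|^2$. We claim that
$$\tilde V(f(x,w),\delta x_+)+\delta z^2\le\tilde V(x,\delta x)+2\delta w^2 .$$
If $w\in I_m$ and $x\in B_m$, then $f(x,w)\in B_m$ and this is (18). If $w\in I_m$ and $x\notin B_m$, all Jacobians vanish. If $w$ lies in no $I_m$, then $\delta z=0$ and $|\delta x_+|\le2|\delta w|$. The inequality holds in each case.

Sum it over time, and integrate along the straight path between two initial states and inputs. For every horizon, this gives
$$\sum_k\big(\Delta z(k)^2-2\Delta w(k)^2\big)\le\tfrac12|\Delta x(0)|^2 .$$
The supremum of the left side over horizons and input pairs is a storage function as in claim 1.

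The input value $c_m$ moves the state from $0$ to $c_me_1$. After that, inputs $c_m+w(k)$ with $|w(k)|\le L$ reproduce the response of $\Sigma_m$ up to time $T$. A lifted certificate restricts to words of this form, so Theorem 10 gives $\gamma\ge m^{1/6}/60$. The proof of Theorem 9 uses only the zero solution and the loop, near which the system is a translate of $\Sigma_m$. A metric certificate therefore requires $\gamma\ge m^{1/6}/34$. Since $m$ is arbitrary, claim 3 follows. ∎

**Corollary 12 (Incremental passivity).** There is a smooth, globally Lipschitz, single-input single-output system with two states that is incrementally passive with a quadratically bounded storage function, but has neither kind of certificate for passivity.

**Proof.** Apply a scattering transformation to the system of Theorem 11, with new input $v=w+z/2$ and new output $y=w-z/2$. As $|\partial h/\partial w|\le\sqrt2$, the equation $v=w+h(x,w)/2$ has a unique solution $w$, which is smooth and Lipschitz in $(x,v)$. Furthermore,
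$$2\Delta v\,\Delta y=\tfrac12\,s_2(\Delta w,\Delta z)\ge\tfrac12\,s_{\sqrt2}(\Delta w,\Delta z).$$
Hence the new system is incrementally passive with storage $V/2$. The transformation is a causal bijection of input words from rest, and a bijection of variations. A certificate for passivity would thus give a certificate of the same kind for $s_2$, contradicting Theorem 11. ∎

**Remark 13.** Claim 2 of Theorem 11 cannot be made uniform over all inputs. A uniformly contracting Lipschitz system satisfies $|\Delta z(k)|\le C\sum_{j=0}^k\alpha^j|\Delta w(k-j)|$ from rest, for some $\alpha\in(0,1)$. With $\gamma=C/(1-\alpha)$, the quadratic form $\gamma^2\sum_{j=1}^k\alpha^j|\Delta w(k-j)|^2$ then defines a lifted certificate for $s_\gamma$. For such systems a lifted certificate always exists, although by Theorem 10 its loss has no uniform bound.

## 6. Conclusion

We have examined two ways to improve the constant-matrix test for incremental dissipativity of DT nonlinear systems: a state-dependent matrix and a change of realization. For one-state systems with quadratically bounded storage, both are lossless if semidefinite and nonsmooth certificates are admitted. For the two-state systems $\Sigma_\tau$, both lose a factor of at least $\tau^{1/6}/60$ and improve on the original test by at most a constant factor. For one smooth two-state system with finite incremental gain, both fail at every gain level.

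The exponent $1/6$ is exact for the certified gain of $\Sigma_\tau$, but we have not shown that it is the worst possible among two-state systems. The lower bounds also leave room for non-quadratic storage, such as the function $V_\tau$ of Theorem 6, and for a state-dependent matrix on an enlarged state space.

## Appendix A. Change of Frame Inequality

**Lemma A.1.** Let $F$ be a $\kappa$-Lipschitz map from the disk of radius two into a Hilbert space. For $u$ uniform on the unit disk, put $D(y)=\mathbb E\|F(u+y)-F(u)\|^2/|y|^2$. Let $(v,v')$ and $(\hat v,\hat v')$ be orthonormal bases of $\mathbb R^2$, and let $0<a\le b\le1/4$. Then, with an absolute constant $C$,
$$D(b\hat v)+D(b\hat v')\le D(av)+D(av')+C\kappa^2\Big(\frac ab+b\Big).$$

**Proof.** On the disk of radius $3/2$, define
$$\Psi(y)=\frac1{a^2}\int_0^a\!\!\int_0^aF(y+tv+t'v')\,dt\,dt'.$$
This map is $\kappa$-Lipschitz and satisfies $\|\Psi-F\|\le2\kappa a$ pointwise. It is of class $\mathcal C_1$, with
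$$\partial_v\Psi(y)=\frac1a\int_0^a\frac{F(y+av+t'v')-F(y+t'v')}a\,dt'$$
and the analogous formula for $v'$. Jensen's inequality and (14) give
$$\mathbb E\big(\|\partial_v\Psi(u)\|^2+\|\partial_{v'}\Psi(u)\|^2\big)\le D(av)+D(av')+4\kappa^2a .$$
The expression inside the expectation is the squared Hilbert–Schmidt norm of the derivative. It is unchanged when $(v,v')$ is replaced by $(\hat v,\hat v')$.

Integrating the derivative along a segment, and using Jensen's inequality and (14) again,
$$\frac{\mathbb E\|\Psi(u+b\hat v)-\Psi(u)\|^2}{b^2}\le\mathbb E\|\partial_{\hat v}\Psi(u)\|^2+2\kappa^2b,$$
and likewise for $\hat v'$. The difference quotients of $\Psi$ and $F$ at distance $b$ have norm at most $\kappa$ and differ by at most $4\kappa a/b$. Replacing $\Psi$ by $F$ on the left therefore costs at most $8\kappa^2a/b$. Adding the inequalities for $\hat v$ and $\hat v'$ proves the claim. ∎
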